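# A Short Convergence Proof for Value-Improved Optimistic Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods alternate partial improvement of a policy with partial evaluation of its value. Oren et al. (2024) model this process by Generalized Optimistic Policy Iteration (GOPI) and its value-improved extension (VI-GOPI), and give finite-horizon convergence theorems for both. We give simpler proofs, built on one sandwich inequality. For GOPI in a finite MDP, the critic is eventually nondecreasing, which removes the induction over the horizon and also covers discounted problems. For VI-GOPI, a single limit passes backwards through the horizon, with no case distinctions. We also settle an ambiguity: the original proof uses its sufficiency assumption in a stronger form than the one printed. We prove both theorems under the form that is used, and show that the printed form is enough for finite GOPI but not for VI-GOPI.

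## 1 Introduction

An actor-critic algorithm rarely makes its policy fully greedy, and rarely evaluates it exactly. Optimistic, or modified, policy iteration (Puterman & Shin, 1978) accounts for inexact evaluation by applying only $k$ Bellman updates to each policy. The GOPI algorithm of Oren et al. (2024) also accounts for inexact greediness. It allows any improvement operator that is *sufficient*, meaning that the policies become greedy whenever the values supplied to the operator converge. VI-GOPI uses a second operator to choose the policy that the critic evaluates.

The only earlier convergence proof we know at this generality is that of Oren et al. (2024, Appendix A). It runs a joint backward induction on value errors and policy errors for $k=1$. It then enlarges the induction hypothesis to handle $k>1$, and revisits the argument for the second operator.

We instead index the critic by single Bellman updates. One sandwich inequality shows that, wherever this sequence converges, the policies being evaluated become greedy. The inequality holds for every $k$ and with or without a second operator. The GOPI theorem then follows by monotone convergence, and the VI-GOPI theorem by applying the sandwich once per time step. Neither proof needs an induction hypothesis on policies or any $\epsilon$-dependent thresholds. The complete proofs are in Appendices A.1–A.3 and use no result of the original paper.

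## 2 Background

We consider a Markov Decision Process (MDP) with discrete state and action spaces $\mathcal S,\mathcal A$, bounded mean rewards $\mathcal R$, discount $0<\gamma\le1$ and horizon $H$. Each state carries a time in $\{0,\dots,H-1\}$, which increases by one at each transition. Terminal states have value zero and are omitted. The *tail* $\mathcal S_t$ is the set of states with time at least $t$. Thus $\mathcal S_0=\mathcal S$, $\mathcal S_H=\emptyset$, and all nonterminal successors of $\mathcal S_{t-1}$ lie in $\mathcal S_t$.

Value vectors are bounded, and inequalities between them are entrywise. For $U\subseteq\mathcal S$, let $\|\cdot\|_U$ be the supremum norm over entries whose state lies in $U$, with $\|\cdot\|_\emptyset=0$ and $\|\cdot\|=\|\cdot\|_{\mathcal S}$. Convergence *on $U$* refers to $\|\cdot\|_U$. If $\mathcal A$ is infinite, $\max_a$ denotes a supremum.

### 2.1 Dynamic Programming

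For a stochastic policy $\pi$, write
$$(\pi\cdot q)(s)=\sum_a\pi(a|s)q(s,a),\qquad (\mathcal Pv)(s,a)=\sum_{s'\in\mathcal S}P(s'|s,a)v(s'),\qquad \mathcal P^\pi q=\mathcal P(\pi\cdot q).$$
The maps $q\mapsto\pi\cdot q$ and $q\mapsto\max_a q$ are 1-Lipschitz in every $\|\cdot\|_U$. The matrices $\mathcal P^\pi$ are nonnegative. Each advances time by one, so **any product of $H$ of them is zero**.

The Bellman operators are
$$\mathcal T^\pi q=\mathcal R+\gamma\mathcal P(\pi\cdot q),\qquad \mathcal T^*q=\mathcal R+\gamma\mathcal P\max_a q.$$
Both are monotone, and $\mathcal T^\pi q\le\mathcal T^*q$. Let $q^*$ be the optimal action values and $v^*=\max_a q^*$. Our convergence proofs use one textbook fact, the correctness of value iteration (Puterman, 1994, Chapters 4 and 6):
$$\mathcal T^*q^*=q^*,\qquad(\mathcal T^*)^nq\to q^*\quad\text{for every }q.\tag{1}$$
This also holds for infinite horizons when $\gamma<1$.

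**Definition 1 (Improving Operator).** *A map $\mathcal I$ from pairs $(\pi,q)$ to policies is improving if $\mathcal I(\pi,q)\cdot q\ge\pi\cdot q$ for all $\pi,q$.*

An *approximate policy improvement operator* (APIO) in the sense of Oren et al. is an improving operator that also satisfies $V^{\mathcal I(\pi,Q^\pi)}\ge V^\pi$, strictly at some state unless $\pi$ is optimal. Here $V^\pi,Q^\pi$ are the exact values of $\pi$. Our theorems do not need this extra condition.

## 3 Generalized Optimistic Policy Iteration

**Algorithm 1 (GOPI).** Given $\pi^0,q^0$ and $k\ge1$, iterate
$$\pi^{m+1}=\mathcal I(\pi^m,q^m),\qquad q^{m+1}=(\mathcal T^{\pi^{m+1}})^kq^m.$$

The conclusion to be proved, for both algorithms, is
$$\|q^m-q^*\|\to0\qquad\text{and}\qquad\|\pi^m\cdot q^m-v^*\|\to0.\tag{2}$$
The original algorithms stop once $\|\mathcal T^*q-q\|$ and $\|\pi\cdot q-\max_a q\|$ are both at most $\epsilon$. By (2), this happens for every $\epsilon>0$.

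**Definition 2 (Sufficiency).** *An operator $\mathcal I$ is sufficient on $U\subseteq\mathcal S$ if, whenever $y^j\to y$ on $U$ and $\nu^{j+1}=\mathcal I(\nu^j,y^j)$ from any initial policy $\nu^0$, we have $\nu^j\cdot y^j\to\max_a y$ on $U$.*

Definition 3 of Oren et al. calls an APIO a *SAPIO* if it is sufficient on $\mathcal S$. Our first result therefore contains their Theorem 1 for finite MDPs, exactly as printed.

**Theorem 1 (Convergence of GOPI).** *Let $\mathcal S,\mathcal A$ be finite, and let $\mathcal I$ be improving and sufficient on $\mathcal S$. Then Algorithm 1 satisfies (2) for every $k\ge1$, $\pi^0$ and $q^0$. The same holds for an infinite horizon with $\gamma<1$.*

The proof observes that a change of policy can only raise the next Bellman update. Any decrease in the critic is therefore inherited from the initialization and disappears after $H$ updates. So the critic converges, and one use of sufficiency identifies its limit. The full proof is in Appendices A.1 and A.2.

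## 4 Value-Improved Generalized Optimistic Policy Iteration

**Algorithm 2 (VI-GOPI).** Given $\pi^0,q^0$ and $k\ge1$, iterate
$$\pi^{m+1}=\mathcal I_1(\pi^m,q^m),\qquad\mu^m=\mathcal I_2(\pi^{m+1},q^m),\qquad q^{m+1}=(\mathcal T^{\mu^m})^kq^m.$$

Here the meaning of sufficiency matters. In the base case and Step 2 of their Appendix A.1, Oren et al. invoke sufficiency at time $t$ when the critic is known to converge only on $\mathcal S_t$. Their proofs of both theorems thus assume **sufficiency on every tail**, and we make the same assumption.

For operators that act state by state, this is equivalent to the printed definition. Indeed, setting a sequence of vectors to zero outside a tail turns convergence on that tail into convergence on $\mathcal S$, and leaves the resulting policies on the tail unchanged. For general operators the two conditions differ, and Section 5 shows that the printed one is too weak.

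**Theorem 2 (Convergence of VI-GOPI).** *In any finite-horizon MDP as in Section 2, let $\mathcal I_1,\mathcal I_2$ be improving, and let $\mathcal I_1$ be sufficient on every tail. Then Algorithm 2 satisfies (2) for every $k\ge1$, $\pi^0$ and $q^0$.*

The choice $\mathcal I_2(\pi,q)=\pi$ is allowed and gives GOPI. Theorem 2 therefore contains everything established by the original proofs, including the case of infinite discrete spaces. Its proof shows that convergence to $q^*$ on $\mathcal S_t$ implies convergence to $q^*$ on $\mathcal S_{t-1}$, starting from the empty tail. It is given in Appendices A.1 and A.3 and does not depend on Theorem 1.

## 5 Counterexamples under Weaker Assumptions

Theorem 1 assumes finite spaces, while Theorem 2 assumes tail sufficiency and a finite horizon. None of these three assumptions can be dropped.

**Proposition 1 (Failure of Convergence).** *With all operators APIOs, and the actor's operator sufficient on $\mathcal S$, conclusion (2) can fail for:*

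- *(a) VI-GOPI with two states, $H=2$ and any $k$;*
- *(b) VI-GOPI with one state, an infinite horizon, $\gamma=1/2$ and $k=1$;*
- *(c) GOPI with countably many states, $H=2$ and any $k$.*

In each example the operators are greedy except along one prescribed run. The constructions are in Appendix A.4. The status of the two finite-horizon theorems is thus as follows.

| Assumption | GOPI | VI-GOPI |
|---|---|---|
| Sufficiency as used in the original proof, discrete spaces | Theorem 2 | Theorem 2 |
| Sufficiency as printed, finite spaces | Theorem 1 | False by (a) |
| Sufficiency as printed, discrete spaces | False by (c) | False by (a) |

### 5.1 Limitations

Like the original theorems, ours concern exact Bellman updates and give no rates. The proof of Theorem 2 keeps the backward pass of the original. Part (b) shows that any proof of it must use the finite horizon in a way that discounting cannot replace. Proposition 1 addresses the definitions in the 2024 version of the paper. We do not treat the additional class of lower-bounded operators in Oren et al. (2025).

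## 6 Related Work

**Backward Induction** The algorithms, the notion of sufficiency and the finite-horizon convergence statements are due to Oren et al. (2024). Their conference version (Oren et al., 2025) retains the separate arguments for $k=1$, general $k$ and value improvement. Oren et al. (2026) reuse that induction for noisy evaluation. Wang et al. (2020) and Lubars et al. (2021) also argue backwards along an acyclic structure, for Monte Carlo methods with greedy updates.

**Monotonicity** Monotone convergence from a suitable initialization goes back to Puterman & Shin (1978). Treating policy iteration as a stream of individual updates is standard in the asynchronous literature (Williams & Baird, 1993; Bertsekas & Tsitsiklis, 1996). Our inequality (5) is a one-step, error-free analogue of the Bellman residual recursion of Scherrer et al. (2012, Lemma 1), who build on Thiery & Scherrer (2010).

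The closest precedent for Theorem 1 is Liu et al. (2025, Lemmas 3.2 and 3.5). They prove monotonicity for policy mirror descent with temporal-difference evaluation, and handle arbitrary initial values by a constant shift that leaves their policies unchanged. A general sufficient operator need not be invariant under shifts, so we bound the increments of the actual run. Our contribution here is to observe that this classical kind of bound supplies exactly the convergent sequence that sufficiency requires.

## 7 Conclusions

Convergence of GOPI and VI-GOPI rests on one fact: under the current critic, the evaluated policy scores between the actor and a greedy policy. Combined with monotone convergence, this proves the GOPI theorem for finite MDPs and extends it to discounted problems. Applied to successive tails, it proves the VI-GOPI theorem for all $k$ at once.

## A Proofs

### A.1 The Sandwich

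Regard Algorithm 1 as Algorithm 2 with $\mathcal I_1=\mathcal I$ and $\mu^m=\pi^{m+1}$. List the Bellman updates one at a time:
$$\sigma_n=\mu^{\lfloor n/k\rfloor},\qquad x_0=q^0,\qquad x_{n+1}=\mathcal R+\gamma\mathcal P(\sigma_n\cdot x_n).\tag{3}$$
Then $q^m=x_{km}$. It is enough to prove $x_n\to q^*$ on $\mathcal S$: this gives the first limit in (2), and sufficiency on $\mathcal S$ gives the second.

**Lemma 1.** *If $x_n\to x$ on $U$ and $\mathcal I_1$ is sufficient on $U$, then $\sigma_n\cdot x_n\to\max_a x$ on $U$.*

*Proof.* Put $m=\lfloor n/k\rfloor$. Both operators are improving, so
$$\pi^m\cdot q^m\ \le\ \pi^{m+1}\cdot q^m\ \le\ \sigma_n\cdot q^m\ \le\ \max_a q^m.\tag{4}$$
On $U$ we have $q^m\to x$, so both ends tend to $\max_a x$, the left one by sufficiency. Hence $\sigma_n\cdot q^m$ does too, and so does $\sigma_n\cdot x_n$, because $\|x_n-q^m\|_U\to0$. $\square$

### A.2 Proof of Theorem 1

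*Proof.* In Algorithm 1, $\sigma_n\cdot x_n\ge\sigma_{n-1}\cdot x_n$ for all $n\ge1$, because $\sigma_n$ is either $\sigma_{n-1}$ or $\mathcal I(\sigma_{n-1},x_n)$. Subtracting consecutive instances of (3) gives
$$x_{n+1}-x_n\ \ge\ \gamma\mathcal P^{\sigma_{n-1}}(x_n-x_{n-1}).\tag{5}$$
These matrices are nonnegative and any product of $H$ of them vanishes, so $x_{n+1}\ge x_n$ for $n\ge H$. The sequence is bounded above, since $x_n\le(\mathcal T^*)^nq^0\to q^*$. It therefore converges to some $x$, in norm because it has finitely many entries.

By Lemma 1 with $U=\mathcal S$, letting $n\to\infty$ in (3) gives $x=\mathcal T^*x$. Thus $x=q^*$ by (1).

For an infinite horizon with $\gamma<1$, iterating (5) gives $x_{n+1}-x_n\ge-c\gamma^n$, where $c=\|x_1-x_0\|$. Then $x_n-c\gamma^n/(1-\gamma)$ is nondecreasing and bounded above. So $x_n$ converges, and its limit is identified in the same way. $\square$

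### A.3 Proof of Theorem 2

*Proof.* Vacuously, $x_n\to q^*$ on $\mathcal S_H=\emptyset$. If $x_n\to q^*$ on $\mathcal S_t$ for some $t\ge1$, then (3), the identity $q^*=\mathcal R+\gamma\mathcal Pv^*$ and Lemma 1 give
$$\|x_{n+1}-q^*\|_{\mathcal S_{t-1}}=\gamma\|\mathcal P(\sigma_n\cdot x_n-v^*)\|_{\mathcal S_{t-1}}\le\|\sigma_n\cdot x_n-v^*\|_{\mathcal S_t}\to0.$$
After $H$ such steps, $x_n\to q^*$ on $\mathcal S_0=\mathcal S$. $\square$

### A.4 Proof of Proposition 1

This section is not needed for either theorem.

*Proof.* In each example, every state has three actions with rewards $r=(0,0,1)$, and transitions do not depend on the action. Let $\delta_i$ be the policy that always plays action $i$. We prescribe a sequence $(\pi^m,q^m)$ and set $\mathcal I_1(\pi^m,q^m)=\pi^{m+1}$. On all other inputs, $\mathcal I_1$ returns a greedy policy.

In (a) and (b), let $\pi^m=\delta_1$ for even $m$ and $\pi^m=\delta_2$ for odd $m$. Let $\mathcal I_2$ be greedy except that $\mathcal I_2(\delta_2,q^0)=(\delta_2+\delta_3)/2$. Along the runs below, the evaluated policy $\mu^m$ then has mean reward $1/2$ for even $m$ and $1$ for odd $m$.

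**(a)** Take one state at each of the times $0$ and $1$, and $\gamma=1$. At time $1$, let $q^m=r$. At time $0$, let $q^m=r+1$ for even $m$ and $q^m=r+\frac12$ for odd $m$. This is a run of Algorithm 2 for every $k$.

**(b)** Take one state with a self-loop. Let $q^m=r+\frac56$ for even $m$ and $q^m=r+\frac23$ for odd $m$. This is a run of Algorithm 2, since $\frac12(\frac12+\frac56)=\frac23$ and $\frac12(1+\frac23)=\frac56$.

**(c)** Take countably many disjoint copies of the MDP in (a). Let $\pi^m$ play action $3$ in the first $m$ copies and action $1$ elsewhere, and let $q^m=Q^{\pi^m}$. The values at time $1$ always equal $r$, so one Bellman update evaluates a policy exactly. This is therefore a run of Algorithm 1 with $\mathcal I=\mathcal I_1$, for every $k$.

In all three runs $\|\pi^m\cdot q^m-\max_a q^m\|=1$ for every $m$, so (2) fails. It remains to check the operators.

**The operators are APIOs.** They are improving by inspection. By the policy improvement theorem, a policy greedy for $Q^\pi$ has value at least $V^\pi$, strictly at some state unless $\pi$ is optimal (Sutton & Barto, 2018, Section 4.2). This covers the greedy outputs. In (a) and (b), no exceptional input has the form $(\pi,Q^\pi)$, because $Q^{\delta_1}=Q^{\delta_2}=r$ at every state. In (c), each exceptional step strictly improves one copy and leaves the others unchanged.

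**$\mathcal I_1$ is sufficient on $\mathcal S$.** Let $y^j\to y$ and $\nu^{j+1}=\mathcal I_1(\nu^j,y^j)$, and suppose that prescribed inputs occur infinitely often. Distinct prescribed critics are at least $1/6$ apart, and each is paired with just one policy. So from some point on these inputs all equal a single pair $(\pi^m,q^m)$, and $y=q^m$.

For large $j$, the only policy greedy for $y^j$ is then $\delta_3$, so $\nu^{j+1}\in\{\pi^{m+1},\delta_3\}$. Neither policy equals $\pi^m$, so the pair cannot recur, a contradiction. Hence $\nu^{j+1}$ is greedy for $y^j$ for all large $j$, and
$$\|\nu^{j+1}\cdot y^{j+1}-\max_a y\|\le\|y^{j+1}-y^j\|+\|y^j-y\|\to0.\qquad\square$$
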